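# Short Proofs of the Error Bounds for Dependence Testing in Labeled Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two aligned labeled graphs may be related through their edges and through their labels. Papagiannis, Prabantu, Grama and Szpankowski test for both relations with one statistic, the mutual information of a structure-weighted label distribution. Their two main theorems bound its false-positive probability under structural independence and under label independence. We derive both bounds from Gibbs' inequality by choosing two reference distributions. Neither theorem is true exactly as printed: the first selects the wrong root of an equation, and the second fails when the graphs have very few mismatches. We give counterexamples and prove the original inequalities, with the original constants, after one correction to each hypothesis. The corrected first theorem covers the widest possible range of thresholds, and the condition added to the second has the optimal order.

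## 1 Introduction

Protein contact maps and citation networks are graphs whose nodes carry labels. Given a proposed correspondence between two such graphs, one wants to know whether their agreement could be accidental. The test of Papagiannis et al. [8] discounts each aligned pair of labels by the disagreement between the two neighborhoods, and reports dependence when the resulting mutual information $I(\hat Q)$ is large.

The test should rarely fire when the *structures* are independent, or when the *labels* are. These two guarantees are Theorems 3.2 and 3.3 of [8]. We treat both and keep their numbers.

**Contributions.**

1. We prove the structural bound by one substitution in Gibbs' inequality, followed by the concentration hypothesis of [8]. The substitution bounds $I(\hat Q)$ by a linear function of the mismatch total, so no nonlinear inequality has to be inverted. The original argument is already short, but it goes wrong at that inversion.

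2. We prove the label bound by a second substitution, followed by Markov's inequality. This removes the comparison between weighted and unweighted mutual information [8, Proposition 3.1 and Appendix B], the Taylor expansion, the central limit theorem and the $\chi^2$ tail estimate. The proof uses no asymptotics.

3. We show that the literal statements in [8] are false, so some correction is unavoidable. The counterexamples in Section 4 also show how little our corrections give away. They are not needed for the proofs.

**Prior Literature.** The statistic, the function $T$ below, and the plan of reducing the structural bound to concentration of the mismatch total are due to [8]. We know of no other proof of their theorems.

Our tools are classical. Bounding mutual information by replacing a marginal with a reference distribution is standard; see [3] and [7, Lemma 4]. Our first reference distribution is the one familiar from proofs of Fano's inequality.

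On the label side, we adapt the method of types [4]. The closest statement we know is the unweighted tail bound for empirical mutual information recorded by Lapidoth and Pfister [7, Lemma 7]. Agrawal [1] improves the method-of-types prefactor for small thresholds. To handle weights, we use the fact that a fractional power of a likelihood ratio has mean at most one, as in the power likelihoods of [9, Section 6].

## 2 Problem Formulation

Let $G$ and $H$ be simple undirected graphs on $n\ge2$ nodes, and let $\pi$ be a bijection between their node sets. The labelings $\ell_G,\ell_H$ take values in an alphabet $\mathcal A$ of size $k\ge2$. Write $X_u=\ell_G(u)$ and $Y_u=\ell_H(\pi(u))$.

Throughout, $\log$ has base 2, terms of zero mass are omitted from sums, and $h(s)=-s\log s-(1-s)\log(1-s)$.

### 2.1 Basic Results

In terms of the adjacency matrices, the mismatch indicators, node weights and normalized mismatch total are

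$$\hat m_{uv}=\big|\mathbf A^G_{uv}-\mathbf A^H_{\pi(u)\pi(v)}\big|,\qquad w_u=1-\frac1n\sum_v\hat m_{uv},\qquad \hat M=\frac1{2n^2}\sum_{u,v}\hat m_{uv}.$$

Let $M_{\min}$ and $M_{\max}$ be the smallest and largest of the counts $\sum_v\hat m_{uv}$. The extreme weights are $w_{\min}=1-M_{\max}/n$ and $w_{\max}=1-M_{\min}/n$, and

$$0<w_{\min}\le\frac1n\sum_uw_u=1-2\hat M\le w_{\max}\le 1. \tag{1}$$

Under *structural independence*, put $M_{\rm indep}=\mathbb E\hat M$. As in [8], the only property of the model that we use is concentration: for some $\kappa>0$, all $t>0$ and each choice of sign,

$$\mathbb P\big(\pm(\hat M-M_{\rm indep})\ge t\big)\le e^{-\kappa t^2n^2}. \tag{2}$$

The following lemma covers the models of [8, Remark 1]. In a *dependency graph*, each variable is independent of the family of its non-neighbors.

**Lemma 2.1.** *If the $\binom n2$ mismatch indicators are independent, then (2) holds with $\kappa=4$. If they have a dependency graph of maximum degree $d$, it holds with $\kappa=4/(d+1)$.*

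*Proof.* Let $S$ be a sum of $N$ variables in $[0,1]$ with such a dependency graph. For $y>0$ and each sign, $\mathbb P(\pm(S-\mathbb ES)\ge y)\le\exp\{-2y^2/((d+1)N)\}$. This is due to Hoeffding [5] for $d=0$ and to Janson [6, Theorem 2.1] in general. Take $S=n^2\hat M$, $y=tn^2$ and $N=\binom n2\le n^2/2$. □

The label bound of [8] involves the observed mismatches, so it must be read conditionally on the graphs. Let $\mathcal D$ consist of the two unlabeled graphs, $\pi$ and $\ell_G$. By *label independence* we mean that, given $\mathcal D$, the $Y_u$ are i.i.d. with some law $q$. This includes the setting of the $\chi^2$ argument in [8], where the pairs $(X_u,Y_u)$ are i.i.d. from a product law given the aligned graphs. It also allows $\ell_G$ to be arbitrary.

### 2.2 Mutual Information

Let $\mathcal A'=\mathcal A\cup\{\star\}$. The structure-weighted distribution on $\mathcal A'\times\mathcal A'$ is

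$$\hat Q(a,b)=\frac1n\sum_uw_u\mathbf 1\{X_u=a,\ Y_u=b\}\quad(a,b\in\mathcal A),\qquad \hat Q(\star,\star)=2\hat M,$$

with no mass elsewhere. With marginals $\hat Q_G$ and $\hat Q_H$, the statistic is

$$I(\hat Q)=\sum_{a,b\in\mathcal A'}\hat Q(a,b)\log\frac{\hat Q(a,b)}{\hat Q_G(a)\hat Q_H(b)}. \tag{3}$$

For $a,b\in\mathcal A$, set $\hat K(b\mid a)=\hat Q(a,b)/\hat Q_G(a)$, or $1/k$ if $\hat Q_G(a)=0$. Then $\hat K$ is a $k\times k$ stochastic matrix.

**Example 2.2.** The distribution with mass $2m$ at $(\star,\star)$ and mass $(1-2m)/k$ at each $(a,a)$, $a\in\mathcal A$, has mutual information

$$T(m)=2m\log\frac1{2m}+(1-2m)\log\frac k{1-2m}.$$

This is the surrogate function of [8]. It rises from $T(0)=\log k$ to its maximum $\log(k+1)$ at

$$m_*=\frac1{2(k+1)},$$

and then falls to $T(1/2)=0$.

## 3 Main Results

Both theorems come from the following form of Gibbs' inequality.

**Proposition 3.1.** *For every distribution $r$ on $\mathcal A'$ that is positive on the support of $\hat Q_H$,*

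$$I(\hat Q)\le2\hat M\log\frac1{r(\star)}+\frac1n\sum_uw_u\log\frac{\hat K(Y_u\mid X_u)}{r(Y_u)}. \tag{4}$$

*Proof.* The right side is (3) with $r$ in place of $\hat Q_H$. This replacement adds $\sum_b\hat Q_H(b)\log\big(\hat Q_H(b)/r(b)\big)$, which is nonnegative because $\ln x\ge1-1/x$. □

### 3.1 Structural Independence

The first bound makes no assumption about the labels.

**Theorem 3.2.** *Assume (2). Let $\theta=T(\delta)$, where $\delta$ lies strictly between $m_*$ and $M_{\rm indep}$. Then*

$$\mathbb P\big(I(\hat Q)>\theta\big)\le\exp\big\{-\kappa(M_{\rm indep}-\delta)^2n^2\big\}. \tag{5}$$

*In particular, (5) holds with $\kappa=4$ for independent mismatches.*

*Proof.* In (4), take $r(\star)=2\delta$ and $r(b)=(1-2\delta)/k$ for $b\in\mathcal A$. By (1) and $\hat K\le1$,

$$I(\hat Q)\le2\hat M\log\frac1{2\delta}+(1-2\hat M)\log\frac k{1-2\delta}=\theta+2(\hat M-\delta)\log\frac{1-2\delta}{2k\delta}.$$

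The last logarithm has the sign of $m_*-\delta$. So $I(\hat Q)>\theta$ puts $\hat M$ on the same side of $\delta$ as $m_*$, while $M_{\rm indep}$ is on the other side. Apply (2) with $t=|M_{\rm indep}-\delta|$. □

**Remark 1.** Theorem 3.2 of [8] asserts (5), with $\kappa=4$, when $\delta<M_{\rm indep}$ is the root of $T(\delta)=\theta$ in $(0,m_*)$. But $T$ increases on that interval, so the inclusion $\{I(\hat Q)>\theta\}\subseteq\{\hat M\le\delta\}$ in [8, (12)] points the wrong way.

Taking the root in $(m_*,1/2)$, and changing nothing else, gives the case $m_*<\delta<M_{\rm indep}$ above. That case uses only the lower tail in (2). The other case, $M_{\rm indep}<\delta<m_*$, is not treated in [8] and covers sparse graphs. For dependent mismatches, our constant $4/(d+1)$ is twice the one in [8, Remark 1].

**Remark 2.** Every $\theta$ with $T(M_{\rm indep})<\theta<\log(k+1)$ has an admissible $\delta$. Larger thresholds are never exceeded, because $I(\hat Q)\le\log|\mathcal A'|$. Thus all thresholds above $T(M_{\rm indep})$ are covered. By Proposition 4.1, a threshold a fixed amount below this value can be exceeded with probability tending to one.

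### 3.2 Label Independence

The bound in [8] is expressed through the offset

$$B=w_{\max}\Big(-\frac{M_{\min}}n-2\log w_{\min}\Big)+2\hat M\log\frac1{2\hat M}.$$

**Theorem 3.3.** *Under label independence, for every $n$ and $\theta$,*

$$\mathbb P\big(I(\hat Q)>\theta\mid\mathcal D\big)\le(n+1)^{2k^2}\,2^{-n(\theta-h(2\hat M))/w_{\max}}. \tag{6}$$

*If $M_{\max}\ge5k^2\log(n+1)$, then consequently*

$$\mathbb P\big(I(\hat Q)>\theta\mid\mathcal D\big)\le2^{-n(\theta-B)/w_{\max}}. \tag{7}$$

*Proof.* Condition on $\mathcal D$. In (4), take $r(\star)=2\hat M$ and $r(b)=(1-2\hat M)q(b)$. Almost surely,

$$I(\hat Q)\le h(2\hat M)+\frac{w_{\max}}n\log L(\hat K),\qquad\text{where}\quad L(K)=\prod_u\Big(\frac{K(Y_u\mid X_u)}{q(Y_u)}\Big)^{w_u/w_{\max}}.$$

For a fixed stochastic matrix $K$, the ratios in the product are independent and have mean at most one. The exponents lie in $(0,1]$, so $\mathbb EL(K)\le1$ by Jensen's inequality.

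The matrix $\hat K$ is determined by the $k^2$ integers $n^2\hat Q(a,b)\in[0,n^2]$, so it has at most $(n+1)^{2k^2}$ possible values. Summing over them gives $\mathbb EL(\hat K)\le(n+1)^{2k^2}$. Markov's inequality now yields (6).

For (7), note that (1) gives $(1-2\hat M)\log(1-2\hat M)\ge w_{\max}\log w_{\min}$. Hence

$$\frac n{w_{\max}}\big(B-h(2\hat M)\big)\ge-M_{\min}-n\log w_{\min}\ge(\log e-1)M_{\max}\ge\tfrac25M_{\max}.$$

By assumption this is at least $2k^2\log(n+1)$, which absorbs the prefactor in (6). □

**Remark 3.** Inequality (7) is exactly the bound of [8, Theorem 3.3], which is stated there for sufficiently large models without a quantitative condition. Since $M_{\max}\ge2n\hat M$, our condition holds for large $n$ whenever $k$ is fixed and $\hat M$ stays bounded away from zero. Proposition 4.2 shows that large $n$ alone is not enough.

### 3.3 Practical Threshold Computation

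Fix $\alpha\in(0,1)$ and put $t=n^{-1}\sqrt{\ln(1/\alpha)/\kappa}$. Let $\delta_\alpha$ be the point of $[M_{\rm indep}-t,\,M_{\rm indep}+t]$ nearest to $m_*$, and define

$$\theta_{\rm str}=T(\delta_\alpha),\qquad\theta_{\rm lab}=h(2\hat M)+\frac{w_{\max}}n\Big(2k^2\log(n+1)+\log\frac1\alpha\Big).$$

By Theorem 3.2, Remark 2 and (6), each threshold is exceeded with probability at most $\alpha$ under its own null hypothesis. Therefore

$$\mathbb P\big(I(\hat Q)>\max\{\theta_{\rm str},\theta_{\rm lab}\}\big)\le\alpha$$

for every model that satisfies either hypothesis. This is the joint guarantee [8, (15)] with corrected thresholds. As in any intersection–union test [2], there is no need to split $\alpha$.

## 4 Counterexamples

### 4.1 Erdős–Rényi Graphs

The first example concerns the choice of root. Its proof is in Appendix A.

**Proposition 4.1.** *Fix $k$ and $p,p'\in(0,1)$, and put $m=(p+p'-2pp')/2$. Let $G\sim\mathcal G(n,p)$ and $H\sim\mathcal G(n,p')$ be independent, with $\pi$ fixed. Let the $X_u$ be i.i.d. uniform and independent of the graphs, and let $Y_u=X_u$. Then $M_{\rm indep}\to m$, and $I(\hat Q)\to T(m)$ in probability.*

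Take $k=2$ and $p=p'=0.2$, so that $m=0.16$ and $m_*=1/6$. For large $n$, the choice $\delta=0.1$, $\theta=T(0.1)\approx1.522$ satisfies the printed hypotheses of [8, Theorem 3.2]. That statement would give $\mathbb P(I(\hat Q)>\theta)\le e^{-\Omega(n^2)}$. In fact the probability tends to one, since $T(0.16)\approx1.584$.

Assuming independent labels as well does not rescue the statement. Independent uniform binary labelings coincide with probability $2^{-n}$, and conditioning on this event recovers the example. So the probability is still at least $(1-o(1))2^{-n}$.

### 4.2 Graphs with Few Mismatches

The second example concerns the condition on $M_{\max}$. Its proof is in Appendix B.

**Proposition 4.2.** *Fix $k\ge4$ and $0<\theta<\log k$, and put $\gamma=(k-1)(k-3)/2-1$. There is $c>0$ such that the following holds for all large multiples $n$ of $2k^2$. Fix aligned graphs in which every node has exactly $D\le\gamma\log n$ mismatches, and let all $2n$ labels be independent and uniform. Then the left side of (7) is at least $c\,n^\gamma2^{-D}$ times the right side.*

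For instance, $G$ may be empty and $H$ may be $D$-regular. Thus (7) can fail for every value of $M_{\max}$ up to $\gamma\log n-O(1)$. Since $\gamma\ge k^2/32$, the condition in Theorem 3.3 is optimal up to an absolute constant factor, for each $k\ge4$ as $n\to\infty$.

The case $D=0$ refutes the printed bound for identical graphs. The faulty step is [8, (13)], which bounds a $\chi^2$ tail by $e^{-x/2}$. With $\nu$ degrees of freedom, that tail has order $x^{\nu/2-1}e^{-x/2}$.

## 5 Conclusion

Once corrected, both false-positive bounds of [8] follow from replacing one marginal in the definition of $I(\hat Q)$. A reference distribution that is uniform on the labels gives a bound linear in the mismatch total. One proportional to the null label law gives a weighted likelihood ratio. Together they yield explicit thresholds that are valid at every graph size.

## A Proof of Proposition 4.1

*Proof.* The mismatch indicators are i.i.d. with mean $2m$. Hence $M_{\rm indep}=(1-1/n)m$, and $\hat M\to m$ in probability.

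Given the graphs, each $\hat Q(a,a)$ with $a\in\mathcal A$ has mean $(1-2\hat M)/k$ and variance at most $1/n$. All off-diagonal entries vanish. So $\hat Q$ converges in probability to the distribution of Example 2.2, and the claim follows from the continuity of mutual information. □

## B Proof of Proposition 4.2

*Proof.* Implied constants depend only on $k$ and $\theta$. All weights equal $w=1-D/n$. If $\hat P$ is the unweighted empirical distribution of the pairs $(X_u,Y_u)$, then (3) gives

$$I(\hat Q)=h(D/n)+wI(\hat P).$$

Put $t=(\theta-h(D/n))/w$, so that $t\to\theta$ uniformly in $D$. The left side of (7) is $\mathbb P(I(\hat P)>t)$. The right side is $2^{-nt-D-n\log w}$, which is at most $2^{D-nt}$ once $D\le n/2$. It remains to prove

$$\mathbb P\big(I(\hat P)>t\big)=\Omega(n^\gamma2^{-nt}). \tag{8}$$

Call a $k\times k$ matrix of positive integers a *table* if all its row and column sums are $n/k$. By Stirling's formula, every table $N$ satisfies

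$$\mathbb P(n\hat P=N)=\frac{n!\,k^{-2n}}{\prod_{a,b}N_{ab}!}=\Omega\big(n^{(1-k^2)/2}\,2^{-nI(N/n)}\big). \tag{9}$$

We count tables whose mutual information is just above $t$. Let $U$ be the matrix with all entries $1/k^2$. Let $E$ have entries $k-1$ on the diagonal and $-1$ elsewhere. Since $I(U)=0$ and $I(U+E/k^2)=\log k$, we can fix $\lambda\in(0,1/k^2)$ with $I(U+\lambda E)>\theta$. Next fix $0<\varepsilon<(1/k^2-\lambda)/2$ so small that, in the entrywise maximum norm:

- distributions within $2\varepsilon$ of $U$ have $I<\theta-\varepsilon$;
- distributions within $2\varepsilon$ of $U+\lambda E$ have $I>\theta+\varepsilon$.

There are $\Omega(n^{(k-1)^2-1})$ tables $N$ with $N_{11}=n/k^2$ and $N/n$ within $\varepsilon$ of $U$. To obtain them, choose the other entries of the upper left $(k-1)\times(k-1)$ block within $\varepsilon n/k^2$ of $n/k^2$, and fill in the last row and column from the prescribed sums.

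From each such $N$, follow the tables $N+jE$ for $0\le j\le\lfloor\lambda n\rfloor$. For large $n$, the mutual information of $(N+jE)/n$ starts below $t$ and ends above $t$. All entries of these distributions are at least $\varepsilon$, and $I$ is Lipschitz on that region. So each step changes $I$ by $O(1/n)$, and some table on the path has $t<I\le t+O(1/n)$.

Different paths are disjoint, because the $(1,1)$ entry determines $j$ and hence $N$. Summing (9) over one such table from each path gives (8), since $(k-1)^2-1+(1-k^2)/2=\gamma$. □
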